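# Tight Bounds on Stepwise Proofs from Congruence Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A congruence closure procedure can certify an equality by listing the input equalities it used. A checker that cannot repeat the whole computation needs this certificate broken into steps. We determine the worst-case cost of doing so. An instance with $n$ subterms of bounded arity has a proof with $O(n\,\alpha(n))$ standard inferences, where $\alpha$ is the inverse Ackermann function. Our main result is an unconditional matching lower bound. For some sets of $n$ constant-size equalities, every ground proof cites $\Omega(n\,\alpha(n))$ premises in total, even if it may introduce arbitrary terms, reuse every line, and take any sound step with up to $n/\log n$ premises. The bound persists under free propositional reasoning over clausal theory lemmas. Groundness is essential: with quantified lemmas, $O(n)$ inferences suffice. We also show that, under the Strong Exponential Time Hypothesis, the redundant equalities of a certificate cannot be removed in $O(n^{2-\varepsilon})$ time.

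## I. Introduction

SMT solvers and equality saturation engines reason about equality by congruence closure [2], [3], and they justify their answers with proof certificates [4]. Flatt et al. [1] study how to make these certificates small without asymptotic overhead. Their main measure, *DAG size*, counts the distinct input equalities in a certificate.

A checker often needs more than that list. In the hardware case study of [1], the verification tool can fail on large transformations, so it is given a chain of small ones. Proof assistants similarly expect explicit uses of transitivity and congruence. How much must a certificate grow when it is broken into steps?

Without function symbols, it grows by a constant factor. One roots a spanning tree of each class and proves every term equal to its root. Congruence defeats this method, because the path from $a$ to the root may contain an edge whose justification needs $a=b$. Flatt et al. meet this circularity when estimating proof sizes [1, Section V-B]. We show that it forces superlinear proofs.

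Specifically, the worst-case size of a stepwise ground proof is $\Theta(n\,\alpha(n))$. The upper bound is a routine use of path compression. The lower bound needs no complexity assumption and is not tied to one calculus. It allows each step to be *any* valid inference between ground equalities with at most $w$ premises, and gives $\Omega(n\,\alpha(n/w))$ premises in total. This is superlinear whenever $w=o(n)$ and tight for $w\le n/\log n$. Thus even a checker that runs its own congruence closure on large pieces of the input cannot always be given a linear-size proof.

We also examine a second overhead identified in [1]. *Proof reduction* removes redundant equalities from a certificate in roughly quadratic time. We show that the exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

We first define total proof size and give the upper bound (Section III). We then analyze a covering problem on trees (Section IV) and use it to prove the lower bound (Section V). Finally, we show that quantified lemmas avoid the bound (Section VI) and that proof reduction is conditionally optimal (Section VII).

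## II. Background and Related Work

An *instance* is a finite set $E$ of ground equalities and a goal $s=t$ that follows from $E$. Function symbols have bounded arity. An equality is *flat* if it has the form $x=y$ or $x=f(a_1,\dots,a_r)$, where $x$, $y$ and the $a_i$ are constants.

Congruence closure starts with each subterm in its own class and performs a sequence of *merges*. Each merge joins two classes, either through an input equality or through two terms with the same head whose arguments are already equivalent. For example, given $a=b$, $x=g(a)$ and $y=g(b)$, it merges $g(a)$ with $g(b)$ and concludes $x=y$. The procedure takes $O(n\log n)$ time [3].

***Explanations.*** An explanation is a subset of $E$ that implies the goal. It is *irredundant* if no proper subset does. Nieuwenhuis and Oliveras [4] extract explanations from the forest of merges. Trying each deletion makes an explanation with $n$ flat equalities irredundant in $O(n^2\log n)$ time. Finding a smallest explanation is NP-hard [5]. Flatt et al. [1] give practical minimization algorithms, which Andreotti et al. [6] adapt to cvc5. We know of no earlier superlinear lower bound for ground equational proofs with shared lines.

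***Inverse Ackermann bounds.*** Following [15], let $A_0(x)=x+1$, let $A_{j+1}(x)$ be the result of applying $A_j$ to $x$ a total of $x+1$ times, and let $\alpha(x)=\min\{j: A_j(1)\ge x\}$.

The closest earlier work is Tarjan's lower bound for set union on a class of pointer machines [8]. Section IV is a variant of its combinatorial core, and uses the double induction found there and in Chazelle and Rosenberg [9]. Bonet and Buss [10] obtain inverse Ackermann *upper* bounds for simulations between propositional proof systems. Chatterjee et al. [11] relate set union to the running time of bidirected Dyck reachability, which is congruence closure for unary symbols.

The set union bound does not by itself constrain proofs. A proof has no prescribed order of operations, can store intermediate results in large terms, and can do the work of many operations in one step. Section V deals with these freedoms.

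## III. Total Proof Size

### A. Ground Proofs

**Definition 1.** A *ground proof* of $s=t$ from $E$ is a sequence of ground equalities, called *lines*, ending in $s=t$. Each line belongs to $E$ or is a logical consequence of a set of earlier lines, its *premises*. The *fan-in* is the largest number of premises of a line. The *total size* is the sum, over all lines, of the number of premises.

Lines may contain arbitrary terms and new symbols, and the length of a term is not charged. A one-step proof is an explanation, and its total size is its DAG size. In general, total size adds up the DAG sizes of the steps. The definition covers transitivity chains, rewriting at any depth, ground superposition and ground completion.

### B. Proofs from Path Compression

The algorithm in Figure 1 replays the merges in a union-find structure. Each parent pointer carries a line proving that its two ends are equal.

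```
def find(x):            # returns the root r and a line x = r
  if parent[x] == x: return x, refl(x)
  r, pf = find(parent[x])
  parent[x], line[x] = r, trans(line[x], pf)
  return r, line[x]

def prove(x, y):        # x and y are in the same class
  (_, px), (_, py) = find(x), find(y)
  return trans(px, symm(py))

for (u, v) in merges:
  if (u = v) in E: pf = input(u = v)
  else: pf = cong(u, v, [prove(a, b) for a, b in zip(u.args, v.args)])
  (ru, pu), (rv, pv) = find(u), find(v)
  link_by_rank(ru, rv, trans(trans(symm(pu), pf), pv))
return prove(s, t)
```
*Figure 1. Proof generation. The routine `link_by_rank` orients the given line and stores it with the new parent pointer.*

**Theorem 1.** *An instance with $n$ distinct subterms has a proof with $O(n\,\alpha(n))$ uses of reflexivity, symmetry, transitivity and congruence. It can be computed from the list of merges in $O(n\,\alpha(n))$ time.*

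*Proof.* There are fewer than $n$ merges, and each calls `find` a bounded number of times. The algorithm emits $O(1)$ inferences per operation and per pointer followed. With union by rank and path compression, it follows $O(n\,\alpha(n))$ pointers [7]. ∎

The algorithm adds no asymptotic overhead to congruence closure. It can also be applied to a minimized explanation in place of $E$.

## IV. Covering Paths in a Tree

Consider a complete binary tree. The *level* of a vertex is its height above the leaves, and the level of an edge is that of its upper end. A *query* is a path from a leaf to a proper ancestor, and it has the level of that ancestor.

**Definition 2.** A *scheme* is a sequence of *links*. Each link is a possibly empty path in the tree, together with a level and a set of *inputs*. The inputs are tree edges or earlier links. They must cover the edges of the link, and their levels must be at most its level. The scheme *answers* a query $q$ if $q$ is contained in a link of level at most $\operatorname{lev}(q)$. A *wire* is a pair consisting of a link and one of its inputs.

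By induction, every edge of a link has level at most that of the link. The level restriction rules out answering a low query by way of the root.

Define $H(k,0)=0$ and $H(0,p)=1$ for $p\ge1$. For $k,p\ge1$, define
$$H(k,p)=b+H(k-1,2^b),\qquad\text{where } b=H(k,p-1)+1 .$$

**Lemma 1.** *The tree of height $H=H(k,p)$ has a list $Q(k,p)$ of queries, with $p$ starting at each leaf, such that every scheme answering them has at least $kp\,2^H$ wires.*

*Proof.* If $k=0$ or $p=0$, any such list works, with repetitions allowed. Otherwise, call the subtrees rooted at level $b-1$ the *lower trees*, and put a copy of $Q(k,p-1)$ in each. The vertices of level at least $b$ form the *upper tree*. Put $Q(k-1,2^b)$ in it. Each vertex of level $b$ starts $2^b$ upper queries and has $2^b$ leaves below it. Extend these queries downward, one to each leaf. Every leaf now starts $p$ queries.

Given a scheme answering them, we count three disjoint sets of wires.

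*Wires into links of level below $b$.* A nonempty link of this kind lies in one lower tree. Keep the links in a given lower tree, and keep only their nonempty inputs in that tree. The result answers $Q(k,p-1)$. Summing over lower trees gives at least $k(p-1)2^H$ wires.

*Wires whose input contains an edge of the upper tree.* These enter links of level above $b$. Intersect all links and inputs with the upper tree, discard those left without edges, and subtract $b$ from the levels. The result answers $Q(k-1,2^b)$. This gives at least $(k-1)2^b2^{H-b}=(k-1)2^H$ wires.

*The remaining wires.* For a leaf $v$, let $R_v$ be the path from $v$ to its ancestor at level $b$. The extended query at $v$ contains $R_v$, so there is a first link $\lambda$ containing $R_v$. Its level is at least $b$. Some input $\mu$ of $\lambda$ contains the edge at $v$. Either $\mu$ is that edge, or it is an earlier link, and hence a path from $v$ that does not contain $R_v$. In both cases it has no upper edge, so this wire has not been counted.

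Two leaves cannot yield the same wire. Otherwise $\mu$ and $\lambda$ would both be the path between those leaves, contradicting the choice of $\lambda$ as the first link containing $R_v$. This gives $2^H$ more wires, for a total of $kp\,2^H$. ∎

**Lemma 2.** *For $p\ge1$, we have $H(k,p)\le A_{2k+2}(p)$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, write $A=A_{2k}$, so that $A(x)\ge2^{x+1}$ for $x\ge1$. If $H(k,p-1)\le x$ and $x\ge1$, induction on $k$ gives
$$H(k,p)\le A(x)+A(A(x))\le A(A(A(x))).$$
Hence $H(k,p)$ is at most the result of applying $A$ to $1$ a total of $3p$ times. This is at most $A_{2k+1}(3p)\le A_{2k+1}(A_{2k+1}(p))\le A_{2k+2}(p)$. ∎

## V. Optimal Total Size

**Theorem 2.** *For all integers $2\le w\le n$, there is an instance with at most $n$ flat equalities, over constants and unary symbols, such that every ground proof of fan-in at most $w$ has total size $\Omega(n\,\alpha(n/w))$. The implied constant is absolute. In particular, fan-in at most $n/\log n$ requires total size $\Omega(n\,\alpha(n))$.*

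The instance poses the queries of Lemma 1 in many copies of the tree. They are posed in rounds, and high edges become available only after low queries have been proved. We show that a small proof must handle each round separately, and then convert it into a scheme for each copy.

### A. The Hard Instance

An *edge $e=xy$ with gate $(a,b)$* is the pair of equalities
$$x=g_e(a),\qquad y=g_e(b),$$
where $x,y,a,b$ are constants and $g_e$ is a fresh symbol. It yields $x=y$ once $a=b$ is known. An edge is *gated by a path* if its gate consists of the two ends of that path.

Fix $k,M\ge1$ and let $L=2^{H(k,1)}$. List $Q(k,1)$ as $q_1,\dots,q_L$ in order of nondecreasing level. For a tree edge $e$, let $\rho(e)$ be the number of queries whose level is less than that of $e$.

The instance is a forest $F$ of gated edges. Its components are copies $T_1,\dots,T_M$ of the tree and paths $P_0,\dots,P_{3L}$, specified as follows.

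- $P_0$ is a single constant $o$.
- For $r\ge1$, the path $P_r$ has $M$ edges gated by $P_{r-1}$.
- For $1\le j\le L$, the path $P_{3j-2}$ has $M$ further edges. The $i$-th is gated by the copy of $q_j$ in $T_i$.
- Each edge $e$ of each $T_i$ is gated by $P_{3\rho(e)}$.

The goal is that the ends of $P_{3L}$ are equal. Every edge of $q_j$ has $\rho(e)<j$, so induction on $r$ shows that the ends of every $P_r$ are provably equal. There are fewer than $6LM$ edges, and hence fewer than $12LM$ equalities.

For the rest of the argument, fix a ground proof with fan-in at most $w$ and total size $S$.

### B. Unfolding Lines into Walks

First replace every maximal subterm headed by a symbol outside the instance with $o$. This interprets those symbols as constant functions, so every inference remains valid. A term is now a word $g_1\cdots g_d\,c$, written from the outside in. A *context* is a word of function symbols. It *extends* $C$ if $C$ is a prefix of it, possibly the whole of it.

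Discard lines whose two sides are identical, and normalize the other derived lines in order. A line $u=v$ follows from its premises, so there is a sequence of rewrites from $u$ to $v$, each applying a premise in some context. Fix one such sequence and drop any unused premises. Remove the longest common prefix of its contexts from all its terms.

The new line implies the old one, so later inferences remain valid. The goal is unchanged, since its sides are constants. Some rewrite now has the empty context: otherwise the first letter would never change, and the contexts would still have a common prefix.

A *step* is a rewrite by an input equality, and a *walk* is a sequence of steps. Expanding premises recursively assigns a walk to each line.

The expansion of a line is a tree of *occurrences*. An occurrence is a line, possibly reversed, placed in a context. It spans an interval of the walk, and its children are the rewrites in its fixed sequence. The root has the empty context, and the leaves are steps. By normalization, the steps of an occurrence with context $C$ all have contexts extending $C$, and at least one has context exactly $C$.

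**Definition 3.** A *run of $(a,b)$ in context $C$* is a walk between $Ca$ and $Cb$, in either direction, whose steps all have contexts extending $C$. An *$r$-run* is a run of the ends of $P_r$. The *time* of a line is the largest $r$ such that its walk contains an $r$-run as an interval, or $0$ if there is none.

A premise never has greater time than its conclusion. Input equalities have time $0$, and the goal has time $3L$.

Let $F'$ be the forest obtained by subdividing each edge $e$ of $F$ with a vertex $g_e$. Every letter is a vertex of $F'$.

**Lemma 3.** *Let $W$ be a walk from $Cu$ to $Cv$ whose steps all have contexts extending $C$. The letters immediately following $C$ in its terms lie in one component of $F'$. Suppose $g_e$ is an interior vertex of the path between the first letters of $u$ and $v$. Then $W$ contains a run of the gate of $e$ in context $Cg_e$, immediately preceded and followed by steps in context $C$.*

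*Proof.* The letter after $C$ changes exactly at the steps with context $C$, and each such step moves it along an edge of $F'$. Let $e=xy$ have gate $(a,b)$. Since $F'$ is a forest, at some point the letter enters $g_e$ from one neighbor and next leaves to the other. Up to reversal, these two steps are $Cx\to Cg_ea$ and $Cg_eb\to Cy$. The walk between them is the required run. ∎

In particular, for $r\ge1$, an $r$-run in context $C$ contains an $(r-1)$-run in context $Cg$ for $M$ different letters $g$.

### C. No Round Can Be Skipped

One wide inference might complete several rounds, and one long term might carry partial work on many rounds. The next lemma controls both possibilities.

**Lemma 4.** *Suppose $30wS<M^2$. For each $1\le j\le L$, there is a line $\ell_j$ of time less than $3j$ whose walk contains a $(3j-2)$-run in a context of length at most two.*

*Proof.* Take the first line of time at least $3j$. By Lemma 3, its walk contains a $3j$-run $Y$, in some context $C$. For $M^2$ different pairs $(g,g')$, the run $Y$ contains a $(3j-2)$-run $X_{g,g'}$ in context $Cgg'$.

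Divide $Y$ into *pieces*: the maximal non-root occurrences contained in it. Each piece has a context extending $C$. A *boundary term* is the first or last term of a piece. We count the pairs of letters that can follow $C$ in a boundary term.

The parent of a piece is either the root or an occurrence not contained in $Y$. In both cases it contains the first or last step of $Y$. These parents therefore lie on two branches of the expansion, and a line appears at most once on each branch.

The pieces with a given parent are consecutive. Suppose that the parent's line has $c$ premises. Each of these pieces replaces a suffix, beginning after $C$, with a side of one of those premises. Thus, among their boundary terms:

- The first letter after $C$ is inherited from the initial term or is the first letter of a premise side. This gives at most $2c+1$ choices.
- The second letter after $C$ is inherited from the initial term or is one of the first two letters of a premise side. This gives at most $4c+1$ choices.

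Each parent contributes at most $(2c+1)(4c+1)\le15wc$ pairs. The two branches together contribute at most $30wS<M^2$.

Consequently, some $X_{g,g'}$ contains no boundary term, and so lies inside one piece. That run has a step in context exactly $Cgg'$. The context of the piece is therefore $C$, $Cg$ or $Cgg'$, and the piece's own line contains a $(3j-2)$-run in a context of length at most two. This line precedes the first line of time at least $3j$, so we may take it as $\ell_j$. ∎

### D. From Proofs to Schemes

**Lemma 5.** *If $30wS<M^2$, then $24S\ge kLM$.*

*Proof.* We construct a scheme answering $Q(k,1)$ in each $T_i$, with at most $24S$ wires overall. Lemma 1 then gives the claim.

*Links for lines.* The *track* of a line is the path in $F'$ between the first letters of its sides. If the track lies in the subdivision of $T_i$, the line contributes a link to the scheme for $T_i$. This link consists of the edges $e$ for which $g_e$ is interior to the track. Give it the level
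$$\max\{\operatorname{lev}(e): e\text{ is a tree edge and }3\rho(e)\le\text{the time of the line}\}.$$
The set is nonempty, since edges of level one have $\rho(e)=0$. These levels have three properties.

1. They do not decrease from premise to conclusion.
2. Every edge of a link has level at most that of the link. Indeed, by Lemma 3 the line's walk contains a run of that edge's gate.
3. A line of time less than $3j$ has level at most $\operatorname{lev}(q_j)$. Indeed, $\rho(e)<j$ implies $\operatorname{lev}(e)\le\operatorname{lev}(q_j)$.

Input equalities contribute empty links. For a derived line, only rewrites in the empty context change the first letter. Its track is therefore covered by the tracks of the premises used in that context.

Take the links of those premises as inputs. An edge $e$ of the new link remains uncovered only if $g_e$ is an end of one of their tracks. Add these edges as inputs too. This uses at most three wires per premise, and at most $3S$ overall.

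*Links for queries.* Let $X_j$ be the run in $\ell_j$ given by Lemma 4, and let $C_j$ be its context. Fix $i$. By Lemma 3, $X_j$ contains a run $X_{j,i}$ between the ends of $q_j$ in $T_i$. Its context is $D=C_jg_e$, where $e$ is the edge gated by that query. It is flanked by steps in context $C_j$.

In the expansion of $\ell_j$, consider each step of $X_{j,i}$ with context exactly $D$. Select its highest ancestor with context $D$, possibly the step itself. The selected occurrences are disjoint. They lie within $X_{j,i}$ because they cannot contain its flanking steps. Let $N_{j,i}$ be the set of their lines.

Within $X_{j,i}$, the letter after $D$ changes only inside selected occurrences. Hence the tracks of the lines in $N_{j,i}$ lie in the subdivision of $T_i$ and cover the subdivided query.

Append $q_j$ to the scheme for $T_i$ as a link of level $\operatorname{lev}(q_j)$. Its inputs are the links of the lines in $N_{j,i}$, together with at most $2|N_{j,i}|$ edges of $q_j$ left uncovered. These lines have time less than $3j$, so property 3 makes the inputs legal. All queries are now answered, using at most $3\sum_{j,i}|N_{j,i}|$ further wires.

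*Charging the queries.* A selected occurrence is not the root, since $D$ is nonempty. Say that the line of its parent *serves round $j$*. We claim that a line $\pi$ serves at most seven rounds.

The relevant occurrence of $\pi$ shares a step with $X_j$, and its context is a prefix of $C_j$. There are two cases.

- The occurrence contains $X_j$. Then the time of $\pi$ is at least $3j-2$. It is also less than $3j$, since $\pi$ occurs in the expansion of $\ell_j$. This determines $j$.
- The occurrence does not contain $X_j$. Then one of its end terms lies on $X_j$. The letter after $C_j$ in that term belongs to the subdivision of $P_{3j-2}$. Since $|C_j|\le2$, this is one of the first three letters of a side of $\pi$. There are at most six such values of $j$.

Charge each $\mu\in N_{j,i}$ to a triple $(\pi,\mu,j)$ in which $\pi$ has premise $\mu$ and serves round $j$. The track of $\mu$ determines $i$, so no triple is charged twice. Thus $\sum_{j,i}|N_{j,i}|\le7S$, and the schemes have at most $3S+21S$ wires. ∎

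*Proof of Theorem 2.* If $\alpha(n/w)\le5$, use a chain $x_0=x_1,\dots,x_{n-1}=x_n$ with goal $x_0=x_n$. Every equality must be cited, so $S\ge n$.

Otherwise set $k=\lfloor\alpha(n/w)/2\rfloor-2\ge1$ and $a=A_{2k+2}(1)$. By Lemma 2, $a\ge\max\{H(k,1),k,4\}$. Since $2k+3<\alpha(n/w)$,
$$n/w>A_{2k+3}(1)=A_{2k+2}(a)\ge2^{2^a}\ge12a\,4^a\ge12kL^2 .$$
Take $M=\lfloor n/(12L)\rfloor\ge n/(24L)$. The instance has at most $n$ equalities, and Lemma 5 gives
$$S\ \ge\ \min\left\{\frac{M^2}{30w},\ \frac{kLM}{24}\right\}\ \ge\ \frac{kn}{1440}.$$
The last statement of the theorem follows from $\alpha(\log n)\ge\alpha(n)-O(1)$. ∎

### E. Other Proof Formats

SMT proofs combine theory lemmas with propositional reasoning. The lower bound holds even when the latter is free.

**Corollary 1.** *Take the instance of Theorem 2. Let $\Gamma$ be a set of valid ground clauses over equality atoms and uninterpreted symbols, each with at most $w+1$ literals. If $\Gamma\cup E\cup\{s\ne t\}$ is propositionally unsatisfiable, then $\Gamma$ has $\Omega(n\,\alpha(n/w))$ literals in total.*

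*Proof.* Evaluate a valid clause in the term algebra modulo the equalities that it negates. Some positive literal is true there, and hence follows from those equalities. Delete the other positive literals. Doing this for every clause preserves unsatisfiability and leaves valid definite Horn clauses. Forward chaining now derives $s=t$ from $E$, using each clause at most once. This is a ground proof of fan-in at most $w$. ∎

Theorem 2 also holds with constants and a single binary symbol. Encode $g_e(u)$ as $f(c_e,u)$, using a fresh *tag* constant $c_e$. To translate a proof back, map $f(c_e,u)$ to $g_e$ applied to the translation of $u$. Map $f(u',u)$ to $o$ when $u'$ is not a tag.

A tag is provably equal only to itself. Each rewrite by a provable equality therefore becomes a rewrite by its translation or leaves the translated term unchanged. All inferences remain valid.

## VI. Linear Size with Quantified Lemmas

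A quantified lemma lets a proof do one piece of reasoning once and instantiate it in many places. Combined with the microset idea of Gabow and Tarjan [12], this removes the factor $\alpha(n)$.

**Theorem 3.** *An instance with $n$ distinct subterms has a proof with $O(n)$ inferences in first-order natural deduction, with reusable lines and the four equality rules of Theorem 1.*

*Proof.* We reimplement `find` in Figure 1. Assume $n$ is large and put $\beta=\lceil\log\log n\rceil$. Call a merge *small* if the resulting class has at most $\beta$ terms. The connected components of the small merges are the *clusters*. Each cluster is completed before any larger merge touches it.

Number the members of each cluster. Represent a class within it by its least member. Record the cluster's history of small merges and finds up to its completion, followed by one find for each member. Omit finds that repeat an earlier answer for the same term. At most $\beta^2+\beta$ events remain.

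Turn this history into a formula from right to left, starting from *true*. A merge of $x$ and $y$ changes the remaining formula $\psi$ to $(x=y\to\psi)$. A find of $x$ with answer $r$ changes it to $(x=r\wedge\psi)$. With terms replaced by variables, its universal closure has a proof with $\beta^{O(1)}$ inferences.

There are $2^{O(\beta^2\log\beta)}=n^{o(1)}$ such formulas. Prove each once and instantiate the appropriate one for every cluster. As the merges are replayed, modus ponens and conjunction elimination supply the answer to each find. All of this takes $O(n)$ inferences.

For the other merges, create a union-find element only when two clusters join directly. At most $n/\beta$ elements are created. A cluster that enters a large class records a line equating its representative with the current root. Each later find costs $O(1)$ inferences plus one find in this smaller structure.

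By Tarjan's two-parameter bound [7], $m\ge m'$ operations on $m'$ elements cost $O(m\,\alpha(m,m'))$, which is $O(m)$ when $m/m'\ge\log\log m$. The remaining cost is therefore $O(n)$. ∎

## VII. The Cost of Proof Reduction

SETH [13] implies that, for every $\delta>0$, CNF satisfiability on $v$ variables cannot be decided in time $2^{(1-\delta)v}$ times a polynomial in the formula size.

**Theorem 4.** *Assuming SETH, there is no $\varepsilon>0$ for which irredundancy of an explanation with $n$ flat equalities can be decided in $O(n^{2-\varepsilon})$ time. The same holds for finding an irredundant explanation inside it.*

A direct encoding of a circuit by equalities does not suffice, because the unused branch of an OR node is redundant. We add a lock that lets the circuit run only when all its equalities are present.

**Lemma 6.** *Given a circuit $K$ of binary AND and OR nodes, one can construct in linear time a set of flat equalities $E_0$, one more flat equality $e_u$ for each input $u$, and a goal. The explanations of that goal are exactly the sets $E_0\cup\{e_u:u\in U\}$ such that $K$ accepts when $U$ is the set of true inputs.*

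*Proof.* Use constants $\top,z_0,\dots,z_J$, where $J$ is fixed below, and constants $c_u,m_u$ for each node $u$.

- For an input $u$, add an edge from $\top$ to $m_u$ with gate $(z_0,z_J)$. Let $e_u$ be $m_u=c_u$.
- For $u=v\wedge v'$, add an edge from $\top$ to $m_u$ with gate $(\top,c_v)$, and one from $m_u$ to $c_u$ with gate $(\top,c_{v'})$.
- For $u=v\vee v'$, add two edges from $\top$ to $c_u$, with gates $(\top,c_v)$ and $(\top,c_{v'})$.

List the equalities of these *circuit edges* as $x_j=g_j(a_j)$, for $1\le j\le J$. For each $j$, add $d_j=g_j(a_j)$ with a fresh constant $d_j$. Also add an edge from $z_{j-1}$ to $z_j$ with gate $(x_j,d_j)$. This gives $J$ groups of four equalities, whose union is $E_0$. The goal is $\top=c_{\mathrm{out}}$.

Call an equivalence $\approx$ on constants *closed* for a set of these equalities if it satisfies two conditions. It contains every equality between constants in the set. It also relates $x$ and $x'$ whenever $x=g(a)$ and $x'=g(a')$ are in the set and $a\approx a'$. The classes of a closed equivalence form a model, so unrelated constants are not provably equal.

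Suppose just one equality is omitted, from group $j$. Let $\approx$ be generated by:

- $m_u\approx c_u$ for every input $u$;
- $d_i\approx x_i$ whenever both $d_i=g_i(a_i)$ and $x_i=g_i(a_i)$ remain;
- $z_{i-1}\approx z_i$ for $i\ne j$.

The two constants in the gate of any circuit edge are unrelated. The edge from $z_{j-1}$ to $z_j$ either has an unrelated gate or has lost an equality. Thus $\approx$ is closed and separates the goal. Every explanation therefore contains $E_0$.

Now take $E_0\cup\{e_u:u\in U\}$. Every $d_j=x_j$ follows, and hence so does $z_0=z_J$. By induction, $\top=c_u$ follows for each true node $u$.

Conversely, generate an equivalence from all pairs $(d_j,x_j)$ and $(z_{j-1},z_j)$, the selected $e_u$, the input edges, and the edges with gate $(\top,c_v)$ for true $v$. It relates $c_u$ to $\top$ exactly when $u$ is true, and it is closed. Hence the goal follows exactly when $K$ accepts. ∎

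*Proof of Theorem 4.* We use the split-and-list method [14]. Let $\varphi(y,y')$ be a CNF formula with $\nu$ variables in each block. Form the disjunction $\psi(y)$ of its $2^\nu$ restrictions to values of $y'$. Write $\psi$ with binary AND and OR nodes over literals, replacing constants by $y_1\vee\neg y_1$ or $y_1\wedge\neg y_1$.

Create one input for each assignment $u\in\{0,1\}^\nu$. Replace each literal by a shared conjunction of the inputs whose assignments falsify it. The resulting monotone circuit $K$ has size $O(2^\nu(|\varphi|+\nu))$. It accepts when all inputs are true. When only input $u$ is false, it outputs $\psi(u)$.

By Lemma 6, the full set of equalities for $K$ is an explanation, and it is redundant exactly when $\varphi$ is satisfiable. An $O(n^{2-\varepsilon})$ test with $\varepsilon<1$ would decide satisfiability in time $2^{(1-\varepsilon/2)2\nu}\operatorname{poly}(|\varphi|)$, contradicting SETH. An algorithm that finds an irredundant explanation supplies such a test. ∎

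Starting from a solver's own explanation does not help. If the solver returns a proper subset of the equalities, redundancy has already been decided. Otherwise proof reduction faces the entire instance.

## VIII. Conclusion and Future Work

Stepwise ground proofs from $n$ flat equalities have worst-case total size $\Theta(n\,\alpha(n))$. This holds for the standard calculus and for every stronger ground calculus with fan-in up to $n/\log n$. Quantified lemmas achieve linear length. Under SETH, the quadratic exponent of proof reduction cannot be improved.

These are worst-case asymptotic results, and we have not evaluated an implementation. Since $\alpha(n)\le4$ at any feasible size, Theorem 1 supports DAG size as a practical estimate of proof length for flat equalities.

Two questions remain open. We do not know the exact total size as fan-in approaches $n$, where $\alpha(n/w)$ becomes much smaller than $\alpha(n)$. We also do not know whether a fixed finite set of unary symbols already forces superlinear proofs.
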